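# A Short Convergence Proof for the Symmetric Cone Proximal Multiplier Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract -** *This paper gives a short, self-contained proof of the convergence theorem of Papa Quiroz et al. (2023) for the symmetric cone proximal multiplier algorithm. The setting is a solvable convex problem with a Slater point, summable errors, suitably bounded step sizes, and proximal distances satisfying three-point and continuity conditions. The proof uses one energy inequality. If a limit point of the dual iterates were not a Lagrange multiplier, a bounded amount of energy would have to decrease at a fixed rate for arbitrarily many steps. Several of the original hypotheses are not needed, and larger steps are allowed. For its assertion on boundedness and limit points, the original proof tacitly assumes that the distance is finite at some solution. We remove this assumption in all cases but one, and show that in the remaining case the assertion is false without it.*

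**Keywords -** *Symmetric cone optimization, Proximal distances, Proximal method of multipliers, Fejér monotonicity.*

## 1. Introduction

Let $\mathbb V_1,\mathbb V_2$ be Euclidean Jordan algebras with cones of squares $\mathcal K_1,\mathcal K_2$. We consider the problem

$$\min\{f(x)+g(z):\ \mathbb Ax+\mathbb Bz=b,\ x\in\mathcal K_1,\ z\in\mathcal K_2\},\tag{P}$$

where $f,g$ are closed proper convex functions and $\mathbb A,\mathbb B$ are linear maps into $\mathbb R^m$.

The predictor-corrector proximal multiplier method of Chen and Teboulle [2] was extended to non-quadratic distances by Auslender and Teboulle [3], Kyono and Fukushima [4], and Sarmiento et al. [5]. Its version for (P), called SC-PMA, is studied by López and Papa Quiroz [6] and by Papa Quiroz et al. [1]. Theorem 3.1 of [1] asserts that the iterates are bounded and that their limit points are saddle points. Under further conditions on the distances, it asserts that the iterates converge.

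The proof in [1] quotes three proximal inequalities and two dual inequalities. It derives two further estimates, each in two versions. It then shows that four differences of iterates vanish, and passes to the limit separately in a primal and a dual inequality.

Shorter analyses are known in special cases. For the Euclidean distance and a constant step, Becker [7] reduces the method to the proximal point algorithm, and Ma [8] reduces it to a linearized augmented Lagrangian method. Jiang and Vandenberghe [9] prove convergence of the iterates of closely related Bregman methods with exact, constant steps. These arguments do not cover the combination in [1] of varying steps, $\varepsilon$-subgradients, and distances in either orientation.

The proof below treats that generality with one inequality. It never shows that consecutive primal iterates approach each other, and so it needs no margin in the step-size condition. It identifies the dual limit points using only a bound on the distance. Conditions (B2), (B5) and (B5′) of [1] are not used.

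Several ingredients are known. The inequality is of the kind used in [2], in Solodov's treatment of the method [10], and by Chambolle and Pock [11]. Handling both orientations through an auxiliary distance follows Auslender and Teboulle [12]. In the Euclidean case our step-size bound is known [7, 13], and a larger one is given in [8]. The argument for the dual limit points is in the spirit of LaSalle's invariance principle [14], and the last step is the usual Fejér argument.

Section 2 recalls the conditions on the distances. Section 3 proves the theorem under the assumptions that the proof in [1] uses. One of these is not stated in [1], and Section 4 determines when it can be dropped.

## 2. Preliminaries

For a proper convex function $F$ and $\varepsilon\ge0$, we write $s\in\partial_\varepsilon F(v)$ if $F(v)+\langle s,u-v\rangle-\varepsilon\le F(u)$ for all $u$.

### 2.1. Symmetric Cones

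We use only the fact that a symmetric cone $\mathcal K$ is a closed convex subset, with nonempty interior, of a finite-dimensional inner product space $\mathbb V$. In particular, the open segment from a point of $\mathcal K$ to a point of $\operatorname{int}\mathcal K$ lies in $\operatorname{int}\mathcal K$.

### 2.2. Proximal Distances

**Definition 2.1** ([1]). *A function $H:\mathbb V\times\mathbb V\to[0,+\infty]$ is a proximal distance on $\mathcal K$ if:*

- (P1) *$\operatorname{dom}H=\mathcal C_1\times\mathcal C_2$, with $\operatorname{int}\mathcal K\subseteq\mathcal C_i\subseteq\mathcal K$;*
- (P2) *$H(v,v)=0$ for $v\in\operatorname{int}\mathcal K$;*
- (P3) *for $v\in\operatorname{int}\mathcal K$, the function $H(\cdot,v)$ is continuous and strictly convex on $\mathcal C_1$, and has a continuous gradient $\nabla_1H(\cdot,v)$ on $\operatorname{int}\mathcal K$;*
- (P4) *for $v\in\mathcal C_2$, the function $H(\cdot,v)$ has bounded sublevel sets.*

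We keep the labels of [1] for the following conditions. In them, $u,v\in\operatorname{int}\mathcal K$ are arbitrary, $\gamma,\gamma'\in(0,1]$ are constants, and $v^k\to\bar v$ is any convergent sequence of points of $\operatorname{int}\mathcal K$. Limits are taken in $[0,+\infty]$.

- (B1) $\langle\nabla_1H(u,v),w-u\rangle\le H(w,v)-H(w,u)-\gamma H(u,v)$ for $w\in\mathcal C_1$.
- (B1′) $\langle\nabla_1H(u,v),w-u\rangle\le H(v,w)-H(u,w)-\gamma' H(u,v)$ for $w\in\mathcal C_2$.
- (B3) $H(c,v^k)\to H(c,\bar v)$ for $c\in\mathcal C_1$.
- (B3′) $H(v^k,c)\to H(\bar v,c)$ for $c\in\mathcal C_2$.
- (B4) $H(\bar v,v^k)\to0$.
- (B4′) $H(v^k,\bar v)\to0$.

In the unprimed case, put $d(u,v)=H(u,v)$ and $(\mathcal C,\mathcal C')=(\mathcal C_1,\mathcal C_2)$. In the primed case, put $d(u,v)=H(v,u)$ and $(\mathcal C,\mathcal C')=(\mathcal C_2,\mathcal C_1)$. In both cases $\operatorname{dom}d=\mathcal C\times\mathcal C'$, and the three conditions give, respectively,

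$$\langle\nabla_1H(v^+,v),u-v^+\rangle\le d(u,v)-d(u,v^+)\qquad(u\in\mathcal C;\ v,v^+\in\operatorname{int}\mathcal K),\tag{2.1}$$

$$d(u,v^k)\to d(u,\bar v)\qquad(u\in\mathcal C),\tag{2.2}$$

$$d(\bar v,v^k)\to0.\tag{2.3}$$

## 3. Methodology

### 3.1. The Problem

Write $u=(x,z)$ and $\mathcal K=\mathcal K_1\times\mathcal K_2$, and put

$$F(u)=f(x)+g(z),\qquad Mu=\mathbb Ax+\mathbb Bz,\qquad L(u,y)=F(u)+\langle y,Mu-b\rangle.$$

Let $H_1,H_2$ be proximal distances on $\mathcal K_1,\mathcal K_2$, and set

$$H\big((x,z),(x',z')\big)=H_1(x,x')+H_2(z,z').$$

Each condition of Section 2.2 passes from $H_1$ and $H_2$ to $H$. From now on, $d$, $\mathcal C$ and $\mathcal C'$ refer to this $H$.

Given $\theta_1,\theta_2>0$, put $\Theta u=(\theta_1x,\theta_2z)$ and $\|u\|_\theta^2=\langle\Theta u,u\rangle$. Let $\|M\|=\max\{\|Mu\|:\|u\|_\theta\le1\}$.

### 3.2. Algorithm SC-PMA

Choose $u^0\in\operatorname{int}\mathcal K$, $y^0\in\mathbb R^m$, steps $\lambda_k>0$ and errors $\varepsilon_k,\zeta_k\ge0$. Write $r^k=Mu^k-b$.

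**Step 1.** Set $p^{k+1}=y^k+\lambda_kr^k$.

**Step 2.** Find $u^{k+1}\in\operatorname{int}\mathcal K$ and $s^{k+1}\in\partial_{\varepsilon_k}f(x^{k+1})\times\partial_{\zeta_k}g(z^{k+1})$ such that

$$\lambda_k(s^{k+1}+M^*p^{k+1})+\nabla_1H(u^{k+1},u^k)+\Theta(u^{k+1}-u^k)=0.$$

**Step 3.** Set $y^{k+1}=y^k+\lambda_kr^{k+1}$.

These are equations (3.7)–(3.10) of [1] in product notation. With $e_k=\varepsilon_k+\zeta_k$, we have $s^{k+1}\in\partial_{e_k}F(u^{k+1})$. As in [1], the theorem concerns an infinite sequence generated by these steps.

### 3.3. Convergence Analysis

The standing assumptions are the following.

- (A) Problem (P) has a solution. Its optimal value is denoted by $F^*$.
- (B) There is $\hat u\in\operatorname{int}\mathcal K\cap\operatorname{ri}(\operatorname{dom}F)$ with $M\hat u=b$.
- (C) $\sum_ke_k<\infty$.
- (S) The sequence $\{\lambda_k\}$ is bounded, $\lambda_k\ge\eta>0$, and $\lambda_k\|M\|\le1$.

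**Remark 3.1.** The step condition (3.21) of [1] is

$$2\lambda_k\|\mathbb A\|\le(\gamma_1\theta_1-\vartheta)^{1/2},\qquad 2\lambda_k\|\mathbb B\|\le(\theta_2-\vartheta)^{1/2},$$

with $\vartheta>0$ and $\gamma_1\le1$. Since $\|M\|^2\le\|\mathbb A\|^2/\theta_1+\|\mathbb B\|^2/\theta_2$, it implies $\lambda_k^2\|M\|^2\le\frac12$. The statement in [1] introduces $\eta$ but omits the inequality $\lambda_k\ge\eta$, which its proof invokes. That proof also uses the boundedness of $\{\lambda_k\}$, which is automatic unless $\mathbb A$ and $\mathbb B$ both vanish. So (S) is weaker than what is used in [1].

Call $y^*$ a *multiplier* if $L(u,y^*)\ge F^*$ for all $u\in\mathcal K$. A solution and a multiplier together form a saddle point of $L$ on $\mathcal K\times\mathbb R^m$.

A convex program with only affine constraints has a multiplier if its value is finite and some feasible point lies in the relative interior of the domain of its objective [15, Corollary 28.2.2]. By (A) and (B), this applies to $F$ restricted to $\mathcal K$. It is the only outside theorem that the proof needs.

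For $u\in\mathcal C$ and $y\in\mathbb R^m$, define the finite, nonnegative energy

$$E_k(u,y)=d(u,u^k)+\tfrac12\|u-u^k\|_\theta^2+\tfrac12\|y-y^k\|^2+\sum_{j\ge k}\lambda_je_j.$$

**Lemma 3.1.** *Assume (C), (S) and (2.1). For all $u\in\mathcal C\cap\operatorname{dom}F$ and $y\in\mathbb R^m$,*

$$E_k(u,y)-E_{k+1}(u,y)\ \ge\ \lambda_k\big[L(u^{k+1},y)-L(u,p^{k+1})\big]+\tfrac12\lambda_k^2\|r^k\|^2.\tag{3.1}$$

**Proof.** The $e_k$-subgradient inequality, Step 2 and (2.1) give

$$\begin{aligned}
&\lambda_k\big[L(u^{k+1},p^{k+1})-L(u,p^{k+1})\big]-\lambda_ke_k\\
&\quad\le\big\langle\nabla_1H(u^{k+1},u^k)+\Theta(u^{k+1}-u^k),\,u-u^{k+1}\big\rangle\\
&\quad\le d(u,u^k)-d(u,u^{k+1})+\tfrac12\|u-u^k\|_\theta^2-\tfrac12\|u-u^{k+1}\|_\theta^2-\tfrac12\|u^{k+1}-u^k\|_\theta^2.
\end{aligned}$$

Step 3 and an expansion of the squares give

$$\begin{aligned}
&\lambda_k\big[L(u^{k+1},y)-L(u^{k+1},p^{k+1})\big]=\langle y-p^{k+1},y^{k+1}-y^k\rangle\\
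&\quad=\tfrac12\|y-y^k\|^2-\tfrac12\|y-y^{k+1}\|^2+\tfrac12\|y^{k+1}-p^{k+1}\|^2-\tfrac12\|p^{k+1}-y^k\|^2.
\end{aligned}$$

Add the two relations. Then (3.1) follows, because $p^{k+1}-y^k=\lambda_kr^k$ and

$$\|y^{k+1}-p^{k+1}\|=\lambda_k\|M(u^{k+1}-u^k)\|\le\|u^{k+1}-u^k\|_\theta.\qquad\blacksquare$$

**Theorem 3.1.** *Let $\{(u^k,y^k)\}$ be generated by SC-PMA under (A), (B), (C) and (S). Suppose that $H_1,H_2$ satisfy (B1) and (B3), or that they satisfy (B1′) and (B3′).*

*(i) If some solution of (P) lies in $\mathcal C$, then the sequence is bounded and each of its limit points is a saddle point of $L$.*

*(ii) If (B4), respectively (B4′), holds, then the sequence converges to a saddle point of $L$. In particular, $u^k$ converges to a solution of (P).*

**Proof.** (i) Let $u^*\in\mathcal C$ be a solution and let $y^*$ be a multiplier. At $(u^*,y^*)$, the bracket in (3.1) equals $L(u^{k+1},y^*)-F^*\ge0$. Hence $E_k(u^*,y^*)$ is nonincreasing, and the right side of (3.1) tends to zero. Therefore $(u^k,y^k)$ and $d(u^*,u^k)$ are bounded, and

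$$r^k\to0,\qquad L(u^k,y^*)\to F^*.$$

Let $(u^{k_j},y^{k_j})\to(\bar u,\bar y)$. Then $\bar u\in\mathcal K$ and $M\bar u=b$. Since $F$ is closed, $F(\bar u)\le F^*$, so $\bar u$ is a solution. By (2.2), $d(u^*,\bar u)$ is finite, so $\bar u\in\mathcal C'$. Applying (2.2) again gives

$$\sup_j d(u,u^{k_j})<\infty\qquad\text{for every }u\in\operatorname{int}\mathcal K.\tag{3.2}$$

Suppose that $\bar y$ is not a multiplier. Then $L(u,\bar y)<F^*-\delta$ for some $u\in\mathcal K$ and $\delta>0$. By convexity, the inequality persists when $u$ is moved slightly toward $\hat u$, so we may take $u\in\operatorname{int}\mathcal K$.

Fix $N\ge1$. Since $\lambda_kr^k\to0$ and $\lambda_kr^{k+1}\to0$, Steps 1 and 3 show that each of $p^{k_j+1},\dots,p^{k_j+N}$ tends to $\bar y$ as $j\to\infty$. For large $j$, the bracket in (3.1) at $(u,y^*)$ therefore exceeds $\delta$ for all $k_j\le k<k_j+N$. Summing over these $k$ yields

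$$E_{k_j}(u,y^*)\ge N\eta\delta.$$

By (3.2), the left side has a bound independent of $j$ and $N$. As $N$ is arbitrary, this is a contradiction. Thus $(\bar u,\bar y)$ is a saddle point.

(ii) Every point of $\mathcal K$ is a limit of interior points, so (2.3) forces $\mathcal C=\mathcal K$. Hence (i) applies, and in its proof we may take $(u^*,y^*)$ to be a limit point $(\bar u,\bar y)$. The nonincreasing sequence $E_k(\bar u,\bar y)$ tends to zero along $k_j$ by (2.3), and so it tends to zero. Its quadratic terms give $(u^k,y^k)\to(\bar u,\bar y)$. $\blacksquare$

## 4. Solutions Outside the Domain of the Distance

The statement of part (i) in [1] does not require a solution in $\mathcal C$. Its proof does, since Proposition 3.2 of [1] evaluates the distance at a solution. The question does not arise in part (ii). For part (i), we show that the requirement can be removed unless we are in the unprimed case with an infinite limit in (B3), and that it cannot be removed in that case.

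### 4.1. Cases in Which the Requirement Can Be Removed

**Proposition 4.1.** *Under (A), (B), (C) and (S), the conclusion of Theorem 3.1(i) holds, wherever the solutions lie, if $H_1,H_2$ satisfy either*

*(a) condition (B1′), or*

*(b) conditions (B1) and (B3), with all limits in (B3) finite.*

**Proof.** Fix $v\in\operatorname{int}\mathcal K$ and a bounded set $W\subseteq\operatorname{int}\mathcal K$. We claim that $H(v,\cdot)$ and $H(\cdot,v)$ are bounded on $W$. Choose a simplex $\Sigma\subset\operatorname{int}\mathcal K$ with $v$ in its interior. Choose $t>0$ such that $v_w=v+t(v-w)\in\Sigma$ for all $w\in W$.

(a) Convexity, $H(w,w)=0$ and (B1′) give

$$(1+t)H(v,w)\le H(v_w,w)\le H(v,w)+\langle\nabla_1H(v_w,v),v_w-w\rangle.$$

The gradient is bounded on $\Sigma$, so $H(v,\cdot)$ is bounded on $W$. Taking $u=w$ in (B1′) gives $\gamma'H(w,v)\le H(v,w)$, which bounds $H(\cdot,v)$.

(b) By (B3) and compactness, $H(c,\cdot)$ is bounded on $W$ for each $c\in\operatorname{int}\mathcal K$. This applies to $v$ and to the vertices of $\Sigma$, so $H(v_w,w)$ is bounded by convexity. Condition (B1) at the triple $(v,w,w)$, followed by the gradient inequality, gives

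$$H(w,v)\le\langle\nabla_1H(v,w),v-w\rangle\le t^{-1}H(v_w,w).$$

This proves the claim.

For $u$ on the boundary of $\mathcal K$ and $v\in\operatorname{int}\mathcal K$, redefine $d(u,v)$ as the lower limit of $d(w,v)$ as $w\to u$ within $\operatorname{int}\mathcal K$. This is finite by the claim. Inequality (2.1) passes to the lower limit, so Lemma 3.1 holds with $\mathcal C=\mathcal K$. The proof of Theorem 3.1(i) used (2.2) only to obtain (3.2), which now follows from the claim. $\blacksquare$

### 4.2. A Counterexample in the Remaining Case

Take $\mathcal K_1=\mathbb R^2_+$, $\mathcal K_2=\mathbb R_+$, $g=0$, and the single constraint $z=1$. Let $f(x)=x_1^2/x_2$ for $x_2>0$, with $f(0)=0$ and $f=+\infty$ elsewhere. This function is closed and convex, (A) and (B) hold, and the solutions are the feasible points with $x_1=0$.

For both blocks use the Itakura–Saito distance

$$\sum_i\Big(\frac{u_i}{v_i}-\log\frac{u_i}{v_i}-1\Big),$$

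whose domain consists of the pairs of strictly positive vectors. It is the Bregman distance of $-\sum_i\log u_i$, so (B1) holds with $\gamma=1$. It satisfies (B3), with limit $+\infty$ at the boundary. It also has bounded sublevel sets in its second argument, which is condition (B2) of [1].

Take exact subgradients, $\theta_1=\theta_2=1$ and $\lambda_k=\frac14$. The step condition of [1] then holds with $\vartheta=\frac12$. Start from $x^0=(1,1)$, $z^0=1$, $y^0=0$. Then $z^k=1$ and $y^k=0$ for all $k$. The $x$-step is solvable, because it minimizes a smooth function that tends to $+\infty$ at the boundary and at infinity.

Write $x^k=(a_k,c_k)$, and let $\varphi(t)=t-1/t$, which is increasing on $(0,\infty)$. Step 2 reads

$$\varphi(a_{k+1})-\varphi(a_k)=-\frac{a_{k+1}}{2c_{k+1}},\qquad \varphi(c_{k+1})-\varphi(c_k)=\frac{a_{k+1}^2}{4c_{k+1}^2}.$$

So $a_k$ decreases and $c_k\ge1$ increases. The first equation gives $a_{k+1}^{-1}-a_k^{-1}\le a_{k+1}/2$. Multiplying by $a_{k+1}^{-1}+a_k^{-1}\le2/a_{k+1}$ yields $a_{k+1}^{-2}-a_k^{-2}\le1$, and hence $a_k^2\ge1/(k+1)$.

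If $c_k$ were bounded, summing the second equation would give $\varphi(c_k)\to\infty$, a contradiction. Thus the iterates are unbounded, although all the printed hypotheses of [1, Theorem 3.1(i)] hold.

## 5. Conclusion

The convergence theorem for SC-PMA follows from the single inequality (3.1), for both orientations of the distance and for varying, inexact steps satisfying (C) and (S). With the step-size conventions of Remark 3.1, part (ii) of [1, Theorem 3.1] holds as stated and under fewer hypotheses. Part (i) holds as stated in the primed case, and in the unprimed case when the limits in (B3) are finite. When those limits may be infinite, it holds if a solution lies in $\mathcal C_1$, and it can fail otherwise.
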